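\documentclass[reprint,amsmath,amssymb,prl]{revtex4-2}
\usepackage{amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb R}
\newcommand{\thv}{\bm\theta}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Dynkin criterion for exact coarse-graining of deep ReLU training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Between gate events, the training of a ReLU network with one hidden layer closes exactly on a few moments per activation pattern. We determine what replaces this closure at every depth. The answer depends on one number, the spectral radius $\Lambda$ of a graph that records which patterns of consecutive layers fire together. With up to $m$ neurons per pattern, the smallest exact macrostate has dimension of order $1$, $m$ or $m^2$ according as $\Lambda$ is below, at or above a critical value. This value is $1$ for arbitrary weights and $2$ for weights that are balanced up to a fixed, sufficiently large rank. Balanced networks therefore have a width-independent closure precisely when the graph is a union of Dynkin diagrams of type $A$, $D$ or $E$. The closures are explicit. The lower bounds apply to every continuous macrostate, for every set of inputs and almost every fixed choice of learning rates.
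\end{abstract}

\maketitle

How many variables does an exact macroscopic law of training need? Wang, Li, Duan and Wang~\cite{Wang} gave conditions for such a law, and showed that five moments per activation pattern meet them in a scalar-input ReLU network with one hidden layer and fixed gates. Their question is motivated by large deep networks, in which most parameters join one hidden layer to another. To answer it there, one has to find the closures that exist and exclude all the others.

Several parts of this problem have been studied. Guo \emph{et al.}~\cite{Guo} extend the shallow closure to discrete steps and vector inputs, and measure the cost of gate crossings. A deep network with fixed gates is a gated linear network, which reduces exactly for decoupled initial weights~\cite{Saxe}. Deep linear networks reduce when their conserved charges vanish or are scalar~\cite{Arora,Marcotte}, and orthogonal initialization confines their training to small subspaces~\cite{Yaras}. Gaussian initialization instead gives an infinite-dimensional limit equation~\cite{Chizat}. Other work asks when a prescribed set of variables closes~\cite{Marcotte,Tao}, or compresses training approximately~\cite{Compression}. Networks have also been described as representations of directed graphs, or quivers~\cite{Armenta,Jeffreys}. The division of such representations into finite, tame and wild types is classical~\cite{Gabriel,Sergeichuk,Kruglyak}. It counts weights up to symmetry, and does not say how many of them influence the training outputs.

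In this letter we take three steps: (i) \emph{closure}, where we construct a macrostate at any depth and bound its size; (ii) \emph{observability}, where we show that every exact macrostate must retain certain invariants of each hidden layer; and (iii) \emph{classification}, where we show that the two bounds match in order of growth. The main difficulty is that the outputs see the hidden matrices only through long products and sums over patterns.

\emph{Deep networks and the pattern graph.---}
Fix inputs $x_1,\dots,x_N\in\RR^d$. A network with $L$ hidden layers has outputs $f_j=a\cdot h_{L,j}$, where
\begin{equation}
h_{0,j}=x_j,\qquad h_{l,j}=(W_lh_{l-1,j}+b_l)_+ .
\end{equation}
For labels $y\in\RR^N$ it is trained by
\begin{equation}
\dot\thv=\sum_j(y_j-f_j)X_j,\qquad X_j=\mathbf M\nabla f_j .
\label{eq:flow}
\end{equation}
The mobility $\mathbf M$ is fixed. It equals $\eta_0>0$ on $W_1$, $\eta_l>0$ on $b_l$, and $1$ on the other parameters. Other layerwise rates and width normalizations take this form after rescaling.

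The \emph{pattern} of a neuron is the set of indices $j$ on which it is active. A \emph{class} $v$ consists of the neurons of one layer with one nonempty pattern $\alpha_v$. Neurons with empty pattern are discarded. We fix the set $V$ of classes of a reference network that has no zero preactivation on the inputs, and in which each input activates some neuron of each layer. Let $\Theta_n$ be the open set of such networks with $n_v$ neurons in class $v$. On $\Theta_n$, the ReLU of layer $l$ acts at input $j$ as a constant diagonal projection $D_{l,j}$, so $f_j$ is a polynomial. As in Ref.~\cite{Wang}, we follow training until it leaves $\Theta_n$.

The \emph{pattern graph} $Q$ has vertex set $V$. It has an edge $u\to v$ when $v$ lies one layer above $u$ and $\alpha_u\cap\alpha_v\neq\emptyset$. This edge \emph{carries} the inputs in $\alpha_u\cap\alpha_v$, and its weight block is $W_{vu}$. Blocks that are not edges are constant and do not affect the outputs. Let $\Lambda$ be the largest adjacency eigenvalue of the undirected graph. By Smith's theorem~\cite{Smith}, the connected graphs with $\Lambda<2$ are the Dynkin diagrams $A_k,D_k,E_6,E_7,E_8$, and those with $\Lambda=2$ are the extended Dynkin diagrams. Every other connected graph contains an extended diagram.

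Each class has a conserved matrix charge, as in linear networks~\cite{Arora,Du}:
\begin{equation}
\begin{split}
C_v={}&\sum_{v\to v'}W_{v'v}\T W_{v'v}-\sum_{u\to v}W_{vu}W_{vu}\T\\
&+a_va_v\T-\eta_l^{-1}b_vb_v\T-\eta_0^{-1}U_vU_v\T .
\end{split}
\label{eq:charge}
\end{equation}
Here $l$ is the layer of $v$, and $a_v,b_v,U_v$ are the rows of $a,b_l,W_1$ that belong to $v$, when present. We write $\mathcal B_{n,\rho}\subset\Theta_n$ for the invariant set on which every $C_v$ is a scalar matrix plus a matrix of rank at most $\rho$. For $\rho=0$ this is the classwise form of relaxed balance~\cite{Marcotte}. If all patterns of consecutive layers overlap, $\mathcal B_{n,d+2}$ contains every network in $\Theta_n$ with orthogonal hidden matrices.

An \emph{exact macrostate} on an invariant set $\mathcal S\subset\Theta_n$ is a continuous map $\Pi:\mathcal S\to\RR^r$ with the following property. Two networks with the same value of $\Pi$ have the same outputs, and their values of $\Pi$ remain equal under Eq.~(\ref{eq:flow}) for every $y$. The five moments per pattern of Ref.~\cite{Wang} are an example.

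\emph{Exact closure.---}
Call $a_v$, $b_v$ and the columns of $U_v$ the \emph{marked vectors}. A walk in $Q$ defines a product $w$ of blocks, with $W_{vu}$ for an upward step and $W_{vu}\T$ for a downward step. A \emph{path moment} is a number $\psi'\cdot w\psi$, where $\psi,\psi'$ are marked vectors at the ends of the walk. The vectors $w\psi$ span a subspace of each class. We call the restriction of the network to these subspaces its \emph{core}.

\begin{theorem}[Closure by path moments]\label{thm:closure}
Let $\mathcal S=\Theta_n$ with $\Lambda_c=1$ and $\rho=0$, or let $\mathcal S=\mathcal B_{n,\rho}$ with $\Lambda_c=2$. The following hold for all rates.
\emph{(a)} If $\Lambda<\Lambda_c$, every core has total dimension at most
\begin{equation}
D_*=\frac{2(\rho+d+3)|V|}{\Lambda_c-\Lambda},
\end{equation}
and the path moments of length less than $2D_*$ form an exact macrostate.
\emph{(b)} If $\Lambda=\Lambda_c$, there is an exact macrostate made of at most $2(\rho+d+3)\sum_vn_v+2|V|+1$ linear combinations of path moments.
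\end{theorem}

All proofs are in the Appendix. In part (a), the variables and their law are the same at every width: one reconstructs the core from the moments and trains it as a gated network of bounded size.

\emph{Observability.---}
Let $W=(W_{vu})$ be a collection of edge blocks for class sizes $k_v\ge0$. Write $P_v$ for the projection onto class $v$, and put $B_{l,j}=D_{l,j}W_lD_{l-1,j}$. Define two lists of operators on layer $p$:
\begin{equation}
\begin{aligned}
\mathcal L_p^+&=\bigl(P_v,\;B_{p+1,j}\T B_{p+1,j}\bigr),&&p<L,\\
\mathcal L_p^-&=\bigl(P_v,\;B_{p,j}B_{p,j}\T,\;P_vB_{p,i}B_{p,j}\T P_v\bigr),&&p>1 .
\end{aligned}
\label{eq:lists}
\end{equation}
The indices run over all classes of the layer and all inputs. We also add every $B_{L,i}\T B_{L,j}$ to $\mathcal L_{L-1}^+$ and every $B_{L,i}B_{L,j}\T$ to $\mathcal L_L^-$. The \emph{invariants} of a list are the traces of products of its members. They determine it up to orthogonal conjugation~\cite{Procesi}. The \emph{rank} of a set of analytic functions on a connected manifold is the largest dimension spanned by their differentials at a point. It is attained on a dense open set.

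Let $W$ range over a connected analytic family $\Xi$. Take sizes $n_v>k_v$ that are no smaller than those of the reference network. Let $\mathcal F$ be the set of parameter vectors whose edge blocks have the form
\begin{equation}
s\,(W_{vu}\oplus0)+E_{vu},\qquad \rank E_{vu}\le N,
\label{eq:family}
\end{equation}
with $s\in\RR$, $W\in\Xi$, and all other parameters arbitrary.

\begin{theorem}[Observability of layer invariants]\label{thm:observe}
For almost every $\eta=(\eta_0,\dots,\eta_L)$, any exact macrostate on an invariant set containing $\mathcal F\cap\Theta_n$ has dimension at least the rank on $\Xi$ of the invariants of each list $\mathcal L_p^\pm$. For $L=2$ this holds for every $\eta$ such that
\begin{equation}
c_{ij}:=\eta_0\,x_i\cdot x_j+\eta_1\neq0\quad\text{for all }i,j .
\label{eq:nonorth}
\end{equation}
\end{theorem}

The proof uses one extra neuron per class to relay a chosen layer to the output. Near a stationary point, training then becomes a linear system controlled by the labels. Rigidity of its Lie algebra shows that the outputs determine this system up to finitely many choices.

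\emph{The coarse-graining law.---}
Let $r(m)$ be the least dimension of an exact macrostate on $\Theta_n$, maximized over class sizes $n_v\le m$. Define $r_\rho(m)$ in the same way for $\mathcal B_{n,\rho}$. Let $\Delta$ be the maximum degree of $Q$.

\begin{theorem}[Classification]\label{thm:law}
Fix the inputs, the depth, the classes, and $\rho\ge2N\Delta+d+3$. For almost every $\eta$, as $m\to\infty$,
\begin{equation}
r(m)\asymp
\begin{cases}1,&\Lambda<1,\\ m,&\Lambda=1,\\ m^2,&\Lambda>1,\end{cases}
\quad
r_\rho(m)\asymp
\begin{cases}1,&\Lambda<2,\\ m,&\Lambda=2,\\ m^2,&\Lambda>2.\end{cases}
\end{equation}
The upper bounds hold for every $\eta$ and every $\rho\ge0$. For $L=2$ both laws hold whenever Eq.~(\ref{eq:nonorth}) does. For $L\ge3$ the first law holds for every $\eta$.
\end{theorem}

Since $\Lambda<1$ only for $L=1$, a width-independent closure for arbitrary weights exists only in shallow networks. A deep network has order $m^2$ parameters, so above the critical value a fixed fraction of its dimension must be kept. When all inputs have the same gates, $Q$ is a path and $\Lambda=2\cos[\pi/(L+1)]$. One, two and three hidden layers then need order $1$, $m$ and $m^2$ variables, whereas balanced weights need a bounded number at each fixed depth. The reductions of Refs.~\cite{Arora,Marcotte,Yaras} for deep linear networks belong to this type $A$ case.

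Every finite bipartite graph without isolated vertices occurs for $L=2$. To see this, take one input per edge, with the inputs affinely independent. Give each vertex the pattern of its incident edges, and use enough first-layer neurons to make the feature vectors independent. For example, three arms of lengths $(1,2,4)$ joined at one class form $E_8$, and have a bounded balanced closure. Lengths $(1,2,5)$ require order $m$ variables, and lengths $(1,2,6)$ require order $m^2$.

Some exceptional rates are unavoidable. Let $L=2$, and join one first-layer class to four second-layer classes, each active on its own input. Then $\Lambda=2$. If $c_{ij}=0$ for $i\ne j$, however, the vectors $W_1x_j+b_1$ evolve independently, and training splits into four single-edge networks. In each of them $W_{vu}W_{vu}\T$ is scalar up to bounded rank, so each has a bounded core.

\emph{Conclusions.---}
The pattern graph determines the growth of the smallest exact macrostate of a fixed-gate ReLU network of any depth. Only three rates occur: bounded, linear in the width, and quadratic in the width. Balance raises the critical spectral radius from one to two, and gives width-independent laws for exactly the Dynkin graphs. The classification concerns closures that are exact, serve all labels, and cover all class sizes. It leaves open how far approximation, or restriction to one task, can reduce the dimension.

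\appendix
\section{Appendix: Proofs of the three theorems}

\subsection{Proof of Theorem 1}
\begin{proof}
The core subspaces and their orthogonal complements are preserved by all edge blocks and their transposes. The activations and backpropagated gradients lie in the core. Each weight gradient is an outer product of these vectors. Training therefore changes only the core, by the gated flow on those subspaces, and this flow commutes with classwise isometries.

If two networks have the same path moments, the correspondence between their vectors $w\psi$ is an isometry of cores. It intertwines the blocks and matches the marked vectors. The networks then have equal outputs and equal moments throughout training. A core of dimension at most $D$ is spanned by walks of length less than $D$. Hence, if all cores have dimension at most $D$, the moments of length less than $2D$ already give this isometry and form an exact macrostate.

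We count cores by a version of Tits' dimension argument~\cite{Gabriel}. In the balanced case write $C_v=\lambda_vI+\sum_{k\le\rho}\pm\psi_{vk}\psi_{vk}\T$, and enlarge the core by marking the $\psi_{vk}$ as well. In both cases, pad with zero vectors so that each class has $g=\rho+d+2$ marked vectors. Let $\nu_v$ be the dimensions of the resulting core. Collections of blocks and marked vectors that generate the spaces $\RR^{\nu_v}$ form an open set of dimension
\begin{equation}
\sum_{u\to v}\nu_u\nu_v+g|\nu|_1\le\tfrac12\Lambda|\nu|_2^2+g|\nu|_1 .
\end{equation}
The group $\prod_vO(\nu_v)$, of dimension $(|\nu|_2^2-|\nu|_1)/2$, acts freely on this set and preserves the moments.

In the balanced case, for one of finitely many choices of signs, the collection also satisfies
\begin{equation}
\sum_{v\to v'}W_{v'v}\T W_{v'v}-\sum_{u\to v}W_{vu}W_{vu}\T+\sum_{\psi\text{ at }v}\pm\psi\psi\T=\lambda_vI .
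\end{equation}
The left side is a submersion into the tuples of symmetric matrices. Indeed, let symmetric matrices $A_v$ annihilate its differential. Then $A_vW_{vu}=W_{vu}A_u$ on every edge, and $A_v\psi=0$ for every marked vector at $v$. Transposing the first relation, we see that $A$ kills every $w\psi$, so $A=0$. For fixed $\lambda$, the equations thus remove $(|\nu|_2^2+|\nu|_1)/2$ dimensions.

In either case the orbits form a manifold of dimension at most
\begin{equation}
\tfrac12(\Lambda-\Lambda_c)|\nu|_2^2+(g+1)|\nu|_1 .
\label{eq:count}
\end{equation}
This number must be nonnegative. Together with $|\nu|_1^2\le|V||\nu|_2^2$, that proves (a).

For (b), take the moments of length less than $2|n|_1$. By Eq.~(\ref{eq:count}), with $\lambda$ now allowed to vary, their image is a semialgebraic set of dimension at most $K=(g+1)|n|_1+|V|$. A generic linear map to $\RR^{2K+1}$ is injective on such a set. Composing with it gives the macrostate.
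\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
\emph{Step 1: a rank bound.}
As in nonlinear observability theory~\cite{Hermann}, call the functions $X_{j_k}\cdots X_{j_1}f_{j_0}$, $k\ge0$, the \emph{observables}. They are polynomials in $(\thv,\eta)$. Suppose that an observable $g$ is constant on the fibers of $\Pi$, and that $\Pi(\thv)=\Pi(\thv')$. Differentiating along the two trajectories gives
\begin{equation}
\sum_j(y_j-f_j)\,[X_jg(\thv)-X_jg(\thv')]=0
\end{equation}
for every $y$. By induction, all observables are constant on fibers. If they have rank $R$ at a point of a smooth family in $\mathcal S$, then $\Pi$ is injective on an $R$-dimensional disk. Invariance of domain gives $r\ge R$.

Factor each $E_{vu}$ through $\RR^N$. This parametrizes $\mathcal F$ by a connected analytic manifold. A nonempty open part of it lies in $\Theta_n$. To find a point there, duplicate neurons of the reference network, dividing their outgoing weights among the copies. Then compose each $W_{vu}$ with the projection onto the span of the $N$ activation vectors of $u$. No preactivation changes, and the blocks have the form~(\ref{eq:family}) with $s=0$.

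Let $R$ be the largest rank of the observables on $\mathcal F$, over all $\eta\in\RR^{L+1}$. A nonzero minor is polynomial in $\eta$ and analytic on $\mathcal F$. For almost every $\eta$, the rank $R$ is therefore attained inside $\Theta_n$, and $r\ge R$. To bound $R$ from below, we may set rates to zero and use points outside $\Theta_n$, with the gates held fixed. We may also restrict to subfamilies and take $C^1$ limits of rescaled functions, since neither operation increases rank.

\emph{Step 2: linear systems.}
Let $H_j(W)$ be real symmetric matrices, analytic on $\Xi$, that anticommute with $\sigma=\operatorname{diag}(I,-I)$. Consider the vector fields $H_jz$ with outputs $z\cdot H_jz/2$. We claim that the rank of their observables in $(W,z)$ is at least the rank of the traces of words in $\sigma,H_1,\dots,H_N$.

The unital algebra $\mathcal A_W$ generated by the $H_j$ is semisimple. Work where both ranks and $\dim\mathcal A_W$ are maximal, and where
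\begin{equation}
A\in\mathcal A_W,\quad A\mathcal A_Wz=0\quad\Longrightarrow\quad A=0 .
\label{eq:faithful}
\end{equation}
This condition holds if $z$ has a nonzero part in each isotypic component. It is open, because a basis of words for $\mathcal A_W$ remains a basis nearby. It suffices to show that the traces take finitely many values on each level set of the observables in this region.

Take two points $(W,z)$ and $(W',z')$ of one level set. Let $\mathfrak h$ be the Lie algebra generated by the matrices $H_j(W)\oplus H_j(W')$. It is closed under transposition. The derivative of $|z|^2$ along $H_jz$ is four times an output. Taylor expansion therefore gives
\begin{equation}
|\Gamma z|^2-|z|^2=|\Gamma'z'|^2-|z'|^2
\label{eq:norms}
\end{equation}
for every product $\Gamma\oplus\Gamma'$ of exponentials of elements of $\mathfrak h$.

Suppose $A\oplus0\in\mathfrak h$. If $A$ is symmetric, Eq.~(\ref{eq:norms}) makes $|e^{tA}\Gamma z|$ constant in $t$. Thus $A\Gamma z=0$ for all $\Gamma$, and $A=0$ by Eq.~(\ref{eq:faithful}). In general $A$ is therefore antisymmetric. Each $[A,H_j]$ is then symmetric, so it vanishes by the same argument. It follows that $\tr(AB)=0$ when $B$ is a generator or a commutator in the Lie algebra. Hence $\tr A^2=0$, and $A=0$.

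The same holds with the two points exchanged. All points of the level set thus give representations of one Lie algebra $\mathfrak g$, with the same generators. Being closed under transposition, $\mathfrak g$ is the sum of its center and a semisimple algebra. The trace argument above shows that central elements $A$ act symmetrically. Decomposing $z$ into their joint eigenspaces gives
\begin{equation}
|e^Az|^2=\sum_\chi|z_\chi|^2e^{2\chi(A)},
\end{equation}
where every $z_\chi\ne0$ by Eq.~(\ref{eq:faithful}). So Eq.~(\ref{eq:norms}) fixes the nonzero characters $\chi$. A semisimple Lie algebra has finitely many representations of each dimension. Hence only finitely many equivalence classes of tuples $(H_j)$ occur.

Finally, $z\mapsto(z,\sigma z)$ embeds $(H_j,\sigma)$ in the semisimple representation formed by $H_j\oplus(-H_j)$ and the exchange of the two summands. This leaves finitely many classes of $(H_j,\sigma)$, and proves the claim.

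\emph{Step 3: linearizing the network.}
Fix a layer $p$. Call the $k_v$ neurons on which $W$ acts \emph{probe neurons}. In each class above layer $p$, keep one further neuron as a \emph{relay}. Give all other neurons zero weights and biases; these remain zero. Set $\eta_0=0$ and $W_1=0$. For $\mathcal L_p^+$, take $\eta_p=1$. For $\mathcal L_p^-$, take $\eta_p=\eta_{p-1}=1$. Set the other biases and their rates to zero.

Let the weights between probe neurons be $\varepsilon W$. Let the weights between relays, and from relays to the output, equal $\beta>0$. Let the weights from relays to probe neurons vanish. For $l\ge p$, write $F_l$ for the weights from the probe neurons of layer $l$ to the relays of layer $l+1$, or to the output if $l=L$. These choices alter one row of each edge block, so they lie in $\mathcal F$.

Let $z=(b,F)$ collect the trainable biases and the $F_l$. Every monomial of $f_j$ contains an entry of $b$ and an entry of $F$. The $z$-components of $X_j$ therefore have degree at least one in $z$, and its other components have degree at least two. It follows that the quadratic parts of the observables are the observables of the linear system with outputs
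\begin{equation}
F\cdot R_jb=\sum_{l\ge p}\beta^{L-l}\,\gamma_{l,j}\cdot F_l\,\tilde h_{l,j}(b).
\label{eq:linear}
\end{equation}
Here $\tilde h_{l,j}(b)$ is the signal through probe neurons alone. The constant vector $\gamma_{l,j}\ne0$ counts the relay paths to the output that are active at $j$, and $\gamma_{L,j}=1$.

Apply Step 2 to $H_j=\bigl(\begin{smallmatrix}0&R_j\T\\R_j&0\end{smallmatrix}\bigr)$. For all $\varepsilon$ and $\beta$, the traces of words in the $R_i\T R_j$ have rank at most $R$. The same is true of the $R_iR_j\T$. It remains to obtain each list as a limit of polynomials in these matrices, with coefficients depending on $\varepsilon$. All limits below are coefficientwise limits of polynomials in $W$ of bounded degree.

\emph{Step 4: extracting the lists.}
Write $D_j=D_{p,j}$ and $d^{\,l}_{ij}=\gamma_{l,i}\cdot\gamma_{l,j}$. The patterns in a layer are distinct and nonempty, so each $P_v$ is a polynomial in the $D_j$ without constant term.

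For $\mathcal L_p^+$, take $\beta=1$ and write $B_j=B_{p+1,j}$. Then
\begin{equation}
R_i\T R_j=d^{\,p}_{ij}D_iD_j+\varepsilon^2d^{\,p+1}_{ij}B_i\T B_j+O(\varepsilon^4).
\label{eq:up}
\end{equation}
The matrix $T_j=R_j\T R_j/d^{\,p}_{jj}$ equals $D_jT_jD_j$, so $\hat D_j:=2T_j-T_j^2=D_j+O(\varepsilon^4)$. Hence
\begin{equation}
\varepsilon^{-2}\bigl(R_i\T R_j-d^{\,p}_{ij}\hat D_i\hat D_j\bigr)\to d^{\,p+1}_{ij}B_i\T B_j .
\end{equation}
Since $d^{\,p+1}_{jj}>0$ and $d^{\,L}_{ij}=1$, this gives the list. For $\mathcal L_L^-$, the same argument applies to $R_iR_j\T=D_iD_j+\varepsilon^2B_{L,i}B_{L,j}\T$.

For $\mathcal L_p^-$ with $p<L$, take $\beta=1/\varepsilon$ and write $B_j=B_{p,j}$. A scalar multiple of $R_j\T R_j$ is
\begin{equation}
T_j=\begin{pmatrix}D_j&\varepsilon B_j\\ \varepsilon B_j\T&\varepsilon^2B_j\T B_j\end{pmatrix}+O(\varepsilon^4).
\end{equation}
Thus $T_j\to D_j\oplus0$ and $\varepsilon^{-2}(T_j^2-T_j)\to B_jB_j\T\oplus0$. Also, $\varepsilon^{-1}[T_i,T_j]$ tends to an antisymmetric matrix with zero diagonal blocks and upper right block $D_iB_j-D_jB_i$. For $i,j\in\alpha_v$, compressing minus its square to $v$ gives $P_v(B_j-B_i)(B_j-B_i)\T P_v$. The matrix
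\begin{equation}
P_vB_iB_j\T P_v=\sum_{u\to v:\ i,j\in\alpha_u}W_{vu}W_{vu}\T
\label{eq:pairs}
\end{equation}
is symmetric, so polarization recovers it. If $i$ or $j$ lies outside $\alpha_v$, then $P_vB_iB_j\T P_v=0$. This completes the lists.

\emph{Step 5: fixed rates for $L=2$.}
Use coordinates orthonormal for $\mathbf M^{-1}$, and put $\hat x_j=(\sqrt{\eta_0}\,x_j,\sqrt{\eta_1})$. Include $W_1$ among the variables $b$. Without relays, $R_iR_j\T=\eta_2D_iD_j+\varepsilon^2c_{ij}B_{2,i}B_{2,j}\T$, which gives $\mathcal L_2^-$.

Since $\mathcal F$ is a cone, we may instead pass to the top-degree parts of the observables, which removes $b_2$. With relays, $R_i\T R_j$ is then the tensor product of $\hat x_i\hat x_j\T$ and the matrix~(\ref{eq:up}). The extra factor multiplies each trace by a product of the nonzero numbers $c_{ij}$. This gives $\mathcal L_1^+$.
\end{proof}

\subsection{Proof of Theorem 3}
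\begin{proof}
The upper bounds follow from Theorem~\ref{thm:closure} and from the macrostate $\Pi(\thv)=\thv$. For the lower bounds we apply Theorem~\ref{thm:observe} to countably many families, so one null set of rates suffices. Note that $\Lambda=0$ for $L=1$, and $\Lambda>1$ for $L\ge3$.

\emph{Step 1: arbitrary weights, $L=2$.}
Put $k=m-1$. An arbitrary $k\times k$ block on one edge gives a list with $k$ independent invariants, namely the power sums of its squared singular values. Thus $r(m)\ge k$.

If $\Lambda>1$, two edges share a vertex. Place arbitrary $k\times k$ blocks on them. One of the two lists determines the joint Gram matrix on their other endpoints. This is an arbitrary positive semidefinite $2k\times2k$ matrix of rank at most $k$. Modulo $O(k)\times O(k)$, it has at least $2k^2-\frac32k(k-1)\ge k^2/2$ parameters. Thus $r(m)\ge k^2/2$.

\emph{Step 2: arbitrary weights, $L\ge3$.}
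We apply Step 1 of the preceding proof to the whole parameter space, with $\eta$ fixed. Choose an input $j$ and one class active at $j$ in each layer. Give these classes $m$ neurons, and set all other neurons to zero. Passing to top-degree parts removes $b_2,\dots,b_L$. After rescaling $W_1x_j+b_1$ to a vector $h$, the field $X_j$ is a multiple of the gradient of $f=a\cdot Kh$, where $K=W_L\cdots W_2$. We study $f(t)$ along this gradient field.

Let $\Omega$ be diagonal, with rationally independent entries $\omega_1,\dots,\omega_m\in(1,2)$. For $G$ positive definite, start from
\begin{equation}
W_2=G^{1/2},\quad W_3=\Omega G^{-1/2},\quad a=h=\varepsilon\bm1,
\end{equation}
with $W_l=I$ for $l\ge4$. Put $\phi(t)=e^{t\Omega}\bm1$, $J(t)=\int_0^t\phi\phi\T$, and $S=G+\Omega G^{-1}\Omega$. The symmetric part of $K(t)$ is
\begin{equation}
\Omega+\varepsilon^2\bigl[\tfrac12(SJ+JS)+K_0(t)\bigr]+O(\varepsilon^4),
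\end{equation}
where $K_0$ does not depend on $G$. We have $\dot a=Kh$ and $\dot h=K\T a$. Hence $a-h=O(\varepsilon^3)$ and $(a+h)/2=\varepsilon\phi+\varepsilon^3\zeta+O(\varepsilon^5)$, where
\begin{equation}
\dot\zeta=\Omega\zeta+\bigl[\tfrac12(SJ+JS)+K_0\bigr]\phi,\qquad\zeta(0)=0 .
\end{equation}
Since $4f=\frac{d}{dt}(|a|^2+|h|^2)$, the $\varepsilon^2$ term of $f(t)$ does not depend on $G$, and its $\varepsilon^4$ term is $\frac{d}{dt}(\phi\cdot\zeta)$.

Apart from terms independent of $G$, the terms of $2\phi\cdot\zeta$ whose exponent is a sum of four frequencies are
\begin{equation}
\begin{split}
\sum_{i,k,l}\Bigl[&\frac{S_{ik}\,e^{(\omega_i+\omega_k+2\omega_l)t}}{(\omega_k+\omega_l)(\omega_k+2\omega_l-\omega_i)}\\
&+\frac{S_{kl}\,e^{(2\omega_i+\omega_k+\omega_l)t}}{(\omega_i+\omega_k)(\omega_k+\omega_l)}\Bigr].
\end{split}
\end{equation}
All denominators are positive. For $i\neq k$, the coefficient of $e^{(3\omega_i+\omega_k)t}$ here is therefore a positive multiple of $S_{ik}$. The functions $\frac{d}{dt}(\phi\cdot\zeta)$ lie in a fixed finite-dimensional space of exponential polynomials. Their coefficients are thus linear in finitely many derivatives at $t=0$. Finally, $G\mapsto S$ has differential $\frac34\,\mathrm{id}$ at $G=2\Omega$. Letting $\varepsilon\to0$ gives $r(m)\ge m(m-1)/2$.

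\emph{Step 3: a balanced family for $\Lambda\ge2$.}
Take a component of $Q$ with spectral radius $\Lambda$. We choose an extended Dynkin subgraph in one of two ways.

In case I, some input $i$ activates two classes of this component in a layer $l$ with $1<l<L$. Add one class active at $i$ from each adjacent layer. This gives a four-cycle, all of whose edges carry $i$.

In case II, there is no such input. Choose an extended Dynkin subgraph with the fewest vertices.

In both cases the subgraph is induced. In case I this is because $Q$ is bipartite, and in case II an extra edge would create a cycle with fewer vertices. If $\Lambda=2$, call the subgraph $Q_0$. If $\Lambda>2$, form $Q_0$ by adding one edge from a vertex $v_0$ of the subgraph to a new vertex $*$. The graph $Q_0$ has degree at most five, and two vertices have at most two common neighbors.

Let $q(\nu)=\sum_v\nu_v^2-\sum_{u\to v}\nu_u\nu_v$ be the Tits form of $Q_0$. Let $\delta$ be the primitive positive null vector of the extended diagram. If $\Lambda=2$, put $\nu=\delta$. If $\Lambda>2$, put $\nu=k(2\delta+e_*)$ for an integer $k\ge1$. In the latter case
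\begin{equation}
q(\nu)=k^2(1-2\delta_{v_0})\le-k^2,\qquad 2\nu_v\le\sum_{u\sim v}\nu_u
\end{equation}
at every vertex $v$.

We use three results on complex representations of a quiver without oriented cycles. First, suppose that $\nu$ is the primitive null vector of an extended diagram, or has connected support, $q(\nu)<0$ and $2\nu_v\le\sum_{u\sim v}\nu_u$ for all $v$. Then a general representation of dimension $\nu$ has only scalar endomorphisms~\cite{Kac}. Second, such a general representation is stable for a suitable weight~\cite[Thm.~6.1]{Schofield}. Third, a stable representation has Hermitian metrics in which, for real numbers $\lambda_v$,
\begin{equation}
S_v^+-S_v^-=\lambda_vI
\label{eq:scalar}
\end{equation}
at every vertex~\cite[Prop.~6.5]{King}. Here $S_v^+=\sum_{v\to v'}W_{v'v}^*W_{v'v}$ and $S_v^-=\sum_{u\to v}W_{vu}W_{vu}^*$.

Fix these $\lambda_v$, and let $\Xi$ be a small connected neighborhood of this solution in the solution set. Put $E=\sum_{u\to v}\nu_u\nu_v$. The left side of Eq.~(\ref{eq:scalar}) has total trace zero. The cokernel of its differential consists of the Hermitian endomorphisms, which are scalars. So $\Xi\subset\mathbb C^E$ is an analytic manifold with
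\begin{equation}
\dim_\RR\Xi=2E-|\nu|_2^2+1=E+1-q(\nu).
\label{eq:dimXi}
\end{equation}
We regard its blocks as real matrices for the sizes $k_v=2\nu_v$. Sizes and blocks outside $Q_0$ are zero.

\emph{Step 4: grouping the edges.}
We partition the edges of $Q_0$ into \emph{bundles}, each lying between two consecutive layers $p-1$ and $p$. Let $Z$ be the matrix formed by the blocks of a bundle. We require that, on $\Xi$, $ZZ^*$ be a fixed polynomial in $\mathcal L_p^-$ and $Z^*Z$ a fixed polynomial in $\mathcal L_{p-1}^+$.

In case I, bundle the edges that carry $i$ between each pair of layers. Then $Z=B_{p,i}$, and both Gram matrices are in the lists. If the added edge does not carry $i$, it forms its own bundle. Let $j$ be an input that it carries, and consider its Gram matrix at either endpoint. If at most one other edge joins that endpoint to the same layer, this matrix is the diagonal block for $j$, or that block minus the block for $i$. If there are two such edges, the endpoint is the top or bottom of the cycle and has no further edges. By Eq.~(\ref{eq:scalar}), the matrix is then $|\lambda_v|P_v$ minus the block for $i$.

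For case II, we note that the matrices $\bm1_\alpha\bm1_\alpha\T$ of at most five distinct nonempty sets $\alpha$ are linearly independent. Given a relation with coefficients $c_\alpha$, put $c_\emptyset=-\sum c_\alpha$. Then $\sum c_\alpha\pi(\bm1_\alpha)=0$ for every polynomial $\pi$ of degree at most two. At most six sets have nonzero coefficients. Splitting them by membership of an element, and keeping the smaller part, isolates one set within two steps. The product of these membership tests is a polynomial that contradicts the relation.

For $p<L$, bundle the edges that enter the same class $v$ of layer $p$ and carry the same set $\alpha$. By Eq.~(\ref{eq:pairs}) and the independence just shown, $ZZ^*$ is a linear combination of members of $\mathcal L_p^-$. For $j\in\alpha$, the class $v$ is the only class of layer $p$ active at $j$. Hence $Z^*Z$ is a compression of $B_{p,j}^*B_{p,j}$ by class projections.

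For $p=L$, put all edges into one bundle. The diagonal blocks of $ZZ^*$ follow as before. For $v\ne v'$, a common neighbor $u$ contributes to $P_vB_{L,i}B_{L,j}^*P_{v'}$ with a coefficient that forms a nonzero zero-one matrix in $(i,j)$. There are at most two such neighbors, and their matrices are equal or independent. We can therefore recover the sum of their contributions, which is $P_vZZ^*P_{v'}$. The same argument, applied to the $B_{L,i}^*B_{L,j}$, gives $Z^*Z$.

\emph{Step 5: the invariants have large rank.}
We show that the invariants of all $2L-2$ lists together have rank at least $1-q(\nu)$ on $\Xi$. The argument is related to the bending flows of polygon spaces~\cite{Kapovich}. Work near a point where this joint rank and the rank of every $Z$ are maximal. Let $Y$ be a connected level manifold of the invariants. We prove that the symplectic form $\operatorname{Im}\sum\tr(\xi_{vu}^*\xi'_{vu})$ of $\mathbb C^E$ vanishes on $Y$. Then $\dim Y\le E$, and Eq.~(\ref{eq:dimXi}) gives the claim.

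The real traces determine the direct sum of a list and its complex conjugate. They therefore allow only finitely many unitary classes of the list. Since unitary orbits are compact, each list stays in one orbit on $Y$. Along a tangent vector $\xi$ of $Y$, the members of $\mathcal L_p^\pm$ thus vary by commutators with one anti-Hermitian matrix. This matrix commutes with the $P_v$; call its blocks $\kappa_v^\pm$. Put $\kappa^-=0$ on the first layer and $\kappa^+=0$ on the last. By Step 4, the variation of each bundle is
\begin{equation}
\xi_Z=\kappa^-Z-Z\kappa^++\tau,
\end{equation}
where $\tau Z^*$ and $Z^*\tau$ are anti-Hermitian.

In singular-vector bases, $Z=\operatorname{diag}(\Sigma,0)$ with $\Sigma>0$. The two conditions force the off-diagonal blocks of $\tau$ to vanish. Its lower right block vanishes because $\rank Z$ is constant. Its upper left block $\tau_0$ satisfies $\Sigma(\tau_0+\tau_0^*)+(\tau_0+\tau_0^*)\Sigma=0$, so it is anti-Hermitian.

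Take a second tangent vector $\xi'$, and expand $\tr(\xi_Z^*\xi_Z')$. The trace of a product of two anti-Hermitian matrices is real. This applies to every term containing $\tau$ or $\tau'$, and to the terms that mix the signs $+$ and $-$. Summing the remaining terms over bundles gives
\begin{equation}
\begin{split}
2\mathrm i\operatorname{Im}\sum_Z\tr(\xi_Z^*\xi'_Z)=\sum_v\bigl\{&\tr([\kappa_v^+,\kappa_v'^+]S_v^+)\\
&-\tr([\kappa_v^-,\kappa_v'^-]S_v^-)\bigr\}.
\end{split}
\end{equation}
By Eq.~(\ref{eq:scalar}), we may replace $S_v^-$ by $S_v^+$. Differentiating that equation gives $[\kappa_v^+,S_v^+]=[\kappa_v^-,S_v^+]$, and likewise for $\kappa'$. Now
\begin{equation}
\tr([\kappa,\kappa']S)=\tr(\kappa[\kappa',S])=-\tr(\kappa'[\kappa,S]),
\end{equation}
so this trace is unchanged when a matrix commuting with $S$ is added to $\kappa$ or $\kappa'$. The two terms therefore cancel at each vertex, which proves the claim.

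\emph{Step 6: conclusion.}
If $\Lambda>2$, Step 5 shows that the invariants of one list have rank at least $k^2/(2L-2)$.

If $\Lambda=2$, one list has a nonconstant invariant. We can write it as $\tr A(W)$, with $A$ a symmetric polynomial in that list. Choose an analytic arc in $\Xi$ on which it is injective. Replace $\Xi$ by the family of direct sums of $k$ points of the arc; these still satisfy Eq.~(\ref{eq:scalar}). The invariants of a sum determine the spectrum of $A$. They therefore determine the $k$ individual traces up to finitely many choices. An analytic map with finite fibers has full rank somewhere, so the invariants have rank $k$.

In both cases the probe sizes $k_v$ are proportional to $k$. For large $k$, take $n_v=k_v+1$ on $Q_0$ and the reference sizes elsewhere. On $\mathcal F$, each incident edge changes the scalar charge by a matrix of rank at most $2N$. The marked vectors add at most $d+2$ to this rank, and the extra neuron adds one. Hence $\mathcal F\cap\Theta_n\subset\mathcal B_{n,\rho}$. Taking the largest $k$ with all $n_v\le m$, Theorem~\ref{thm:observe} gives $r_\rho(m)\ge cm^2$ for $\Lambda>2$ and $r_\rho(m)\ge cm$ for $\Lambda=2$, with $c>0$ depending only on $Q$ and $L$.
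\end{proof}

\end{document}
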